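# Fundamental Finite Key Limits for Qubit BB84 with Independent Basis Choices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Security proofs for quantum key distribution show that a certain key length can be extracted from finitely many signals, but not that a longer key is impossible. We prove a matching converse for qubit BB84 with independent, biased basis choices, treating sifting, parameter estimation, information reconciliation and privacy amplification together. For positive error rates up to 4.4% and fixed abort and security parameters, the longest key that any one-way post-processing extracts from $N$ signals, securely against general attacks, has length $Nr-cN^{3/4}+o(N^{3/4})$ with explicit $r$ and $c$. If both parameters are at most $1/N$, a loss of order at least $N^{3/4}$ persists under arbitrary two-way post-processing, at every positive error rate with positive key rate. Finally, for a known attack with independent bit and phase errors at a common rate up to 4.4%, we determine to within $O(\log n)$ the key length of one-way protocols that reconcile all $n$ raw key bits. The second order penalties of reconciliation and privacy amplification add exactly.

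## I. Introduction

Quantum key distribution (QKD) [1] lets two honest parties, Alice and Bob, establish a secret key over a quantum channel controlled by an eavesdropper, Eve. Every implementation uses a finite number $N$ of signals and accepts a key rate below the asymptotic one. It matters whether this loss is unavoidable or reflects weaknesses of current protocols and proofs.

In BB84 with biased bases [2], four steps contribute to the loss. 1) *Sifting* discards the rounds in which the bases differ. 2) *Parameter estimation* (PE) bounds Eve's influence only up to statistical fluctuations. 3) *Information reconciliation* (IR) discloses information about the raw key. 4) *Privacy amplification* (PA) shortens the raw key until it is secret.

Finite key security proofs, such as [4], [5], account for these steps in a given protocol. Hayashi [6] optimized the basis bias in such an analysis and obtained a correction of order $N^{3/4}$. All of these are lower bounds on the key length.

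The converse bounds that we know of treat the source or channel as known and have corrections of order $\sqrt N$. Tomamichel, Martinez-Mateo, Pacher and Elkouss [3] determined this correction for the syndrome length in one-way IR. Second order converses also exist for key agreement from classical sources [8] and over known quantum channels [7]. The authors of [3] asked for finite key upper bounds on arbitrary secure protocols. They left open the contributions of PE and PA, and pointed out that PA has to be optimized jointly with IR.

We answer these questions for qubit BB84 with independent basis choices (Sec. II). For one-way post-processing and error rates up to 4.4%, we determine the optimal key length up to $o(N^{3/4})$. For two-way post-processing with failure parameters at most $1/N$, we show that a loss of order $N^{3/4}$ remains. For full one-way reconciliation under a known attack, again up to 4.4%, we solve the joint optimization of IR and PA to second order. The proofs are in Sec. IV, and Sec. V compares the sizes of the corrections.

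## II. Fundamental limits for BB84

Eve distributes $N$ pairs of qubits in an arbitrary state and keeps a purification. In each round Alice measures in the $\mathsf X$ basis with probability $a$ and in the $\mathsf Z$ basis otherwise. Bob does the same with probability $b$. All these choices are independent, and $a,b$ may depend on $N$. The bases are announced after all measurements.

The post-processing is *one-way* if it has the following form.

1. The parties may publish their outcomes in a set of rounds selected using the bases and public randomness.
2. Alice applies an arbitrary random map to everything she knows, obtaining a key $K_A\in\{0,1\}^\ell$ and a public message of any length.
3. Bob applies an arbitrary random map to everything he knows. He obtains a key $K_B$ or aborts, and announces whether he aborted.

In particular, Alice may add noise or process blocks, and Bob need not learn her raw key. The *security error* under an attack is
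$$\tfrac12\big\|\rho^{\rm acc}_{K_AK_BE}-\omega_{K_AK_B}\otimes\rho^{\rm acc}_E\big\|_1 .\tag{1}$$
Here $\rho^{\rm acc}$ is the subnormalized final state on acceptance, $E$ includes all public communication, and $\omega$ describes equal uniform keys. A protocol is *$\delta$-secure* if (1) is at most $\delta$ for every attack. It is *$\varepsilon$-robust at $Q$* if it aborts with probability at most $\varepsilon$ on i.i.d. Bell-diagonal pairs with error rate $Q$ in both bases.

Let $h$ be the binary entropy, $\Phi$ the standard normal distribution function, and $Q*q=Q(1-q)+q(1-Q)$. Define
$$S(P,q)=h\Big(\tfrac12-\tfrac12\sqrt{1-16P(1-P)q(1-q)}\Big),$$
$$r(Q,P)=\max_{0\le q\le 1/2}\big\{1-h(Q*q)-h(P)+S(P,q)\big\}.\tag{2}$$
This is the rate of Kraus, Gisin and Renner [9] for bit error rate $Q$ and phase error rate $P$. It is convex in $P$ (Sec. III). With $\partial_P^+$ the right derivative, put
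$$r=r(Q,Q),\qquad s=-\partial_P^+r(Q,P)\big|_{P=Q},\qquad \nu=\sqrt{Q(1-Q)},$$
$$\zeta=\Phi^{-1}(1-\varepsilon)+\Phi^{-1}(1-\delta).$$

**Theorem 1.** *Fix $0<Q\le0.044$ and $\varepsilon,\delta>0$ with $\varepsilon+\delta<1$. The largest key length of a $\delta$-secure protocol with one-way post-processing that is $\varepsilon$-robust at $Q$, optimized also over $a$ and $b$, is*
$$\ell=Nr-\sqrt{8\,r\,s\,\nu\,\zeta}\;N^{3/4}+o(N^{3/4}).$$

The direct part balances sifting against estimation as in [6]. The main contribution is the converse. It requires a strong converse for arbitrary one-way processing with a remainder smaller than $N^{3/4}$, and Proposition 10 gives one with remainder $O(\sqrt N\log^2N)$. Some restriction on $Q$ is necessary, since block processing beats (2) near the threshold [10].

Recent work shows that hashing achieves the quantum capacity of the depolarizing channel at low noise [11], [12]; see also [13] for CSS and stabilizer codes. Lemma 5 below is a statement of the same kind for classical inputs. We prove it directly because we need a one-shot form with an explicit range. It does not account for noise added by Alice, which is handled by Lemma 8.

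### A. Two-Way Post-Processing

Now allow arbitrary public discussion after the bases are announced. Let $R(Q)$ be the asymptotic key rate per sifted bit. Precisely, it is the supremum of rates achievable with vanishing error from the $\mathsf Z$ outcomes of i.i.d. pairs, by protocols that work simultaneously for all Bell-diagonal states with both error rates equal to $Q$. The next bound needs no formula for $R(Q)$.

**Theorem 2.** *Fix $0<Q<\frac12$ and let $\varepsilon,\delta\le1/N$. Every $\delta$-secure protocol with two-way post-processing that is $\varepsilon$-robust at $Q$ satisfies*
$$\ell\le R(Q)\big(N-N^{3/4}\big)+O(\sqrt N).$$

### B. Joint Reconciliation and Privacy Amplification

To isolate IR and PA, let $X^n,Y^n$ be the $\mathsf Z$ outcomes of $n$ pairs known to have independent bit and phase errors, each at rate $Q$. Eve holds the purification.

In a *reconciling protocol*, Alice publishes a random function $M$ of $X^n$, and Bob recovers $X^n$ from $(Y^n,M)$ with error probability at most $\varepsilon$. The key $K=f(X^n,M)$ must be within trace distance $\delta$ of a uniform key independent of $M$ and Eve's system. The length of $M$ is not charged, so only its actual leakage counts.

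**Theorem 3.** *Fix $0<Q\le0.044$ and $\varepsilon,\delta>0$ with $\varepsilon+\delta<1$, and let $v(Q)=Q(1-Q)\log^2\frac{1-Q}{Q}$. The largest key length of a reconciling protocol is*
$$\ell=n\big(1-2h(Q)\big)-\sqrt{n\,v(Q)}\,\big(\Phi^{-1}(1-\varepsilon)+\Phi^{-1}(1-\delta)\big)+O(\log n).$$

In this setting, subtracting the optimal syndrome length of [3] from the optimal PA output length of [14] is therefore exact to second order.

## III. Notation and Definitions

Logarithms are binary. We write $H$ for entropy, $I$ for mutual information, $O_\pm\ge0$ for the positive and negative parts of a Hermitian operator, and $\Pi^\perp=1-\Pi$. The *secrecy error* is (1) with $K_B$ omitted. The security error is at most the secrecy error plus $\Pr[\text{accept},K_A\ne K_B]$.

The *$(Q,P)$-attack* applies independent bit and phase flips, with probabilities $Q$ and $P$, to each maximally entangled pair. In a round where both parties measure $\mathsf Z$, it produces the *$(Q,P)$-source*. Alice's bit $X$ is uniform, and Bob's bit $Y$ differs from it with probability $Q$. Eve, after discarding her record of the bit flip, holds a qubit $E$ in the state
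$$|\phi_X\rangle=\sqrt{1-P}\,|0\rangle+(-1)^X\sqrt P\,|1\rangle .$$
When both parties measure $\mathsf X$, the roles of $Q$ and $P$ are exchanged. When the bases differ, their outcomes are independent and uniform.

For $n$ copies of the source, $W$ denotes the channel from $X^n$ to $Y^n$, and $|\phi_x\rangle=\bigotimes_i|\phi_{x_i}\rangle$. We set
$$\theta=2\sqrt{P(1-P)},\qquad\eta=1/n,\qquad \pi_j=P^j(1-P)^{n-j}\quad(j\in\mathbb Z).$$
Eve's average state is $\sigma=\sum_z\pi_{|z|}|z\rangle\langle z|$. Secs. IV-A and IV-C assume $n\ge2$ and
$$0<Q\le P\le0.0449,\quad\text{which gives}\quad \theta<\sqrt2-1,\qquad 1-2Q\ge\frac{2\sqrt\theta}{1+\theta}.\tag{3}$$

The function $S(P,q)$ is symmetric. It is the entropy of a mixture, with weights $1-P$ and $P$, of two pure states with overlap $1-2q$. Hence $h(P)-S(P,q)$ is the conditional entropy of a bit with prior $P$. It is concave in $P$, symmetric about $\frac12$, and thus nondecreasing on $[0,\frac12]$. It follows that $r(Q,P)$ is convex in $P$. Since $r(Q,\frac12)=0$ and $r\ge1-2h(Q)$, both $r$ and $s$ are positive in Theorem 1.

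For functions on $\{0,1\}^n$, $\mathbb E$ is the uniform average, $\mathbb E_i$ averages over coordinate $i$, and $\chi_i(x)=(-1)^{x_i}$. The noise operator $T_\lambda$ multiplies each Fourier character of degree $d$ by $\lambda^d$. Thus $W$ acts as $T_{1-2Q}$.

## IV. Proofs

### A. One-Shot Converse Bound

We first show that a rare property of $x$ that Eve can detect can also be detected by Bob. The underlying inequality is proved by a semigroup argument in the style of Gross [17].

**Lemma 4.** *Let $0<\theta<1$ and $2\sqrt\theta/(1+\theta)\le\lambda\le1$. For all functions $f\ge0$ and $A>0$ on $\{0,1\}^n$,*
$$\Big(\mathbb E\,(T_\lambda f)^{2/3}\Big)^3\le\big(\mathbb E[f/A]\big)^2\;\mathbb E\big[A\,T_\theta^{-1}A\big].$$

*Proof.* By continuity assume $f>0$. By concavity of $x^{2/3}$ it suffices to treat $\lambda=2\sqrt\theta/(1+\theta)$. For $t\in[\theta,1]$ put
$$\lambda(t)=\frac{\sqrt\theta}{1+\theta}\cdot\frac{1+t}{\sqrt t},\qquad f_t=T_{\lambda(t)}f,\qquad J(t,A)=2\,\mathbb E[f_t/A]+\mathbb E[A\,T_t^{-1}A].$$
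Since $f_t\ge\min f$ and $\mathbb E[AT_t^{-1}A]\ge\mathbb EA^2$, the minimum $Z(t)=\min_{A>0}J(t,A)$ is attained in a compact set independent of $t$. So $Z$ is continuous. We show that it is nonincreasing.

Fix $t<1$ and a minimizer $A$. Stationarity gives $A=T_t\tau$ with $\tau=f_t/A^2>0$. For a coordinate $i$, write $\tau=\tau_0+\chi_i\tau_1$ and $A=A_0+\chi_iA_1$, with coefficients independent of $x_i$. Then $A_0=T_t\tau_0$ and $A_1=tT_t\tau_1$, so $|A_1|\le tA_0$. Set
$$\beta_i=\mathbb E[\tau_1A_1]=t\,\mathbb E\,(U\tau_1)^2,\qquad U=T_{\sqrt t}.$$
Differentiating in the Fourier basis with $A$ fixed gives
$$t\,\partial_tJ=\sum_i\Big(\frac{1-t}{1+t}\,\mathbb E\Big[f_t\,(\mathbb E_i-1)\frac1A\Big]-\beta_i\Big).\tag{4}$$
With $A'=A_0-\chi_iA_1\ge(1-t)A_0$, we have
$$\mathbb E\Big[f_t(\mathbb E_i-1)\frac1A\Big]=\mathbb E\Big[\tau\chi_iA_1\frac{A}{A'}\Big]=\beta_i+2\,\mathbb E\frac{\tau A_1^2}{A'}\le\beta_i+\frac2{1-t}\,\mathbb E\frac{\tau_0A_1^2}{A_0}.$$
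By Cauchy–Schwarz, $(T_t\tau_1)^2/T_t\tau_0\le U\big[(U\tau_1)^2/U\tau_0\big]$. As $U$ is self-adjoint,
$$\mathbb E[\tau_0A_1^2/A_0]\le t^2\,\mathbb E\,(U\tau_1)^2=t\beta_i .$$
The expectation in (4) is thus at most $\beta_i(1+t)/(1-t)$, and $\partial_tJ\le0$. The upper right Dini derivative of $Z$ is then nonpositive, so $Z(1)\le Z(\theta)$.

Finally, $Z(1)=3\,\mathbb E(T_\lambda f)^{2/3}$. For any $A>0$, minimizing $J(\theta,cA)$ over $c>0$ gives $Z(\theta)\le3(\mathbb E[f/A])^{2/3}(\mathbb E[AT_\theta^{-1}A])^{1/3}$. ∎

**Lemma 5.** *Assume (3). For every operator $0\le\Lambda\le1$ on $E^n$ there is a set $B\subseteq\{0,1\}^n$ with $|B|\le\eta^{-5}2^n\operatorname{Tr}\sigma\Lambda$ such that*
$$\langle\phi_x|\Lambda|\phi_x\rangle\ge\eta\quad\Longrightarrow\quad W(B|x)\ge1-\eta .$$

*Proof.* Let $A(x)=\langle\phi_x|\Lambda|\phi_x\rangle$ and $c_{z,z'}=\sqrt{\pi_{|z|}\pi_{|z'|}}$. The Fourier coefficients of $A$ are $\hat A(w)=\sum_zc_{z,z\oplus w}\Lambda_{z,z\oplus w}$, and $\sum_zc_{z,z\oplus w}=\theta^{|w|}$. Cauchy–Schwarz and $c_{z,z'}\le(\pi_{|z|}+\pi_{|z'|})/2$ give
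$$\mathbb E[AT_\theta^{-1}A]\le\sum_{z,z'}c_{z,z'}|\Lambda_{z,z'}|^2\le\operatorname{Tr}\sigma\Lambda^2\le\operatorname{Tr}\sigma\Lambda .$$

We may assume that $\mathcal A=\{x:A(x)\ge\eta\}$ is nonempty. Choose a distribution $p$ on $\mathcal A$ that maximizes $Z=\sum_y(pW)(y)^{2/3}$. Apply Lemma 4 to $f=2^np$ and $A+\xi$, and let $\xi\downarrow0$. This gives $Z^3\le\eta^{-2}2^n\operatorname{Tr}\sigma\Lambda$.

Optimality of $p$ implies $\sum_yW(y|x)\,(pW)(y)^{-1/3}\le Z$ for all $x\in\mathcal A$. By Markov's inequality, $B=\{y:(pW)(y)\ge(\eta/Z)^3\}$ satisfies $W(B|x)\ge1-\eta$ on $\mathcal A$. Its size is at most $(Z/\eta)^3$. ∎

We use this to construct a test that distinguishes a real key from an ideal one.

**Proposition 6.** *Assume (3). Let $\rho$ be a state on $E^n$, let $\Gamma>0$, and let sets $\mathcal A_{\kappa,j}\subseteq\{0,1\}^n$ be given for $\kappa\in\{0,1\}^\ell$ and $0\le j\le n$. Suppose that for every $j$ and every $B\subseteq\{0,1\}^n$ there are projectors $\Pi_\kappa$ with*
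$$\sum_\kappa\operatorname{rank}\Pi_\kappa\le\frac{\Gamma\,|B|}{2^n\pi_j},$$
*such that $\langle\phi_x|\Pi_\kappa|\phi_x\rangle\ge1-\eta$ whenever $x\in\mathcal A_{\kappa,j}$ and $W(B|x)\ge1-\eta$. Then there are projectors $\Omega_\kappa$ with $\sum_\kappa\operatorname{Tr}\rho\,\Omega_\kappa\le4n^8\Gamma$ and*
$$\langle\phi_x|\Omega_\kappa|\phi_x\rangle\ge\Pr[\mathrm{Bin}(n,P)\ge j]-6\sqrt\eta\qquad\text{for all }x\in\mathcal A_{\kappa,j}.$$

*Proof.* Let $\Theta_j$ project onto the strings of weight at least $j$. For $0\le i<n$, let $\Lambda_i$ be the spectral projector of $\rho$ for eigenvalues above $2^{-i}$, and set $\Lambda_n=1$. Then $\Lambda_0=0$, $\operatorname{rank}\Lambda_i\le2^i$ and $\Lambda_{i-1}^\perp\rho\Lambda_{i-1}^\perp\le2^{1-i}$.

For $1\le i\le n$, Lemma 5 applied to $\Theta_j\Lambda_i\Theta_j$ gives a set $B_{ji}$ of size at most $\eta^{-5}2^n\pi_j2^i$. The hypothesis then gives projectors $\Pi_{\kappa ji}$ whose ranks sum over $\kappa$ to at most $\eta^{-5}2^i\Gamma$. Define
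$$C_{\kappa ji}=\Lambda_{i-1}^\perp\Theta_j\Pi_{\kappa ji},\qquad O_\kappa=\sum_{j,i}C_{\kappa ji}C_{\kappa ji}^\dagger ,$$
and let $\Omega_\kappa$ be the spectral projector of $O_\kappa$ for eigenvalues at least $\eta$. Since $\Omega_\kappa\le O_\kappa/\eta$,
$$\sum_\kappa\operatorname{Tr}\rho\,\Omega_\kappa\le2n(n+1)\eta^{-6}\Gamma\le4n^8\Gamma .$$

Let $x\in\mathcal A_{\kappa,j}$ and $\psi=\Theta_j\phi_x$, so that $\|\psi\|^2=\Pr[\mathrm{Bin}(n,P)\ge j]$. If $\|\psi\|^2<\eta$ there is nothing to prove. Otherwise take the least $i$ with $\|\Lambda_i\psi\|^2\ge\eta$. Then $W(B_{ji}|x)\ge1-\eta$, and hence
$$\|\psi-C_{\kappa ji}\phi_x\|\le\|\Lambda_{i-1}\psi\|+\|\Pi_{\kappa ji}^\perp\phi_x\|\le2\sqrt\eta .$$
Moreover $\|\Omega_\kappa^\perp C_{\kappa ji}\|^2\le\|\Omega_\kappa^\perp O_\kappa\Omega_\kappa^\perp\|\le\eta$. Therefore $\|\Omega_\kappa^\perp\psi\|\le3\sqrt\eta$, and
$$\|\Omega_\kappa\phi_x\|^2\ge2\operatorname{Re}\langle\psi|\Omega_\kappa|\phi_x\rangle-\|\psi\|^2\ge\|\psi\|^2-6\sqrt\eta .\qquad∎$$

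### B. One-Shot Achievability Bound

To obtain the exact constants, the failure probability of PE must enter the secrecy error linearly rather than through a square root. We split the state as in Shen, Gao and Cheng [14]; see [15] for a related improvement in QKD. Added noise is purified as in Renes and Smith [16].

**Proposition 7.** *Let $n$ pairs, in any subnormalized state purified by Eve, be measured in the $\mathsf Z$ basis. Let $p\le\frac12$, and let $\beta$ be the weight of the event that $\mathsf X$ measurements would have disagreed in more than $np$ places. Alice flips each bit with probability $q$ to obtain $U$, and publishes an $m$-bit function of $U$. Bob may abort depending on his outcomes and this message. Alice's key is the image of $U$ under an independent, public, uniformly random function to $\ell$ bits. For every $t>0$, the secrecy error is at most*
$$\beta+\frac{3n}{t^2}+2^{(\ell-L)/2},\qquad L=n\big(1-h(p)+S(p,q)\big)-m-t-\log(n+1).$$
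*For $q=0$ this holds with $t=0$ and without the middle term.*

*Proof.* Expand the state in the Bell basis $2^{-n/2}\sum_x(-1)^{x\cdot z}|x,x\oplus e\rangle$, with coefficients $|\xi_{e,z}\rangle$ on Eve's system. Her subnormalized state for $U=u$ is $\operatorname{Tr}_F|\psi_u\rangle\langle\psi_u|$, where
$$|\psi_u\rangle=2^{-n/2}\sum_{e,z}(-1)^{u\cdot z}|\xi_{e,z}\rangle\otimes\big(|e\rangle|\gamma_z\rangle\big)_F,\qquad|\gamma_z\rangle=\bigotimes_i\big(\sqrt{1-q}\,|0\rangle+(-1)^{z_i}\sqrt q\,|1\rangle\big).$$
The register $F$ records the bit errors and Alice's flips.

For $|z|=j$, let $\tau_j$ be the average of the $n$ single-qubit factors of $|\gamma_z\rangle\langle\gamma_z|$. Its entropy is $S_j=S(j/n,q)$, and
$$\sum_{|z|=j}|\gamma_z\rangle\langle\gamma_z|\le2^{nh(j/n)}\tau_j^{\otimes n}.$$
For $j\le np$, obtain $\tilde\gamma_z$ by projecting $\gamma_z$ onto the eigenspaces of $\tau_j^{\otimes n}$ with eigenvalue at most $2^{-nS_j+t}$. In the state $\gamma_z$, the observable $-\log\tau_j^{\otimes n}$ has mean $nS_j$ and variance at most $n\operatorname{Tr}\tau_j\log^2\tau_j\le3n$. Thus $\|\gamma_z-\tilde\gamma_z\|^2\le3n/t^2$. For $q=t=0$ the projection does nothing. For $j>np$ put $\tilde\gamma_z=0$.

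Define $g_u$ like $\psi_u$ with $\tilde\gamma_z$ in place of $\gamma_z$, and let $b_u=\psi_u-g_u$. By Parseval's identity,
$$\sum_u\|b_u\|^2\le\min\{1,\ \beta+3n/t^2\}.$$
The Gram matrix of the $\tilde\gamma_z$ has norm $\|\sum_z|\tilde\gamma_z\rangle\langle\tilde\gamma_z|\|\le2^{n-m-L}$. Hence
$$\operatorname{Tr}_F|g_u\rangle\langle g_u|\le2^{-m-L}\sum_{e,z}|\xi_{e,z}\rangle\langle\xi_{e,z}| .$$
For fixed $u$, Bob's acceptance is a projector on $F$, and applying it preserves both bounds. After also appending the message to Eve's system, we have $\operatorname{Tr}_F|g_u\rangle\langle g_u|\le\omega$ for all $u$, for one operator $\omega$ with $\operatorname{Tr}\omega\le2^{-L}$.

Now write
$$\operatorname{Tr}_F|\psi_u\rangle\langle\psi_u|=\operatorname{Tr}_F|b_u\rangle\langle b_u|+C_u+C_u^\dagger,\qquad C_u=\tfrac12\operatorname{Tr}_F|g_u\rangle\langle\psi_u+b_u| .$$
The first term contributes at most $\sum_u\|b_u\|^2$ to the secrecy error. For a hash function $f$, the other two contribute at most $\|D\|_1$, where
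$$D=\sum_\kappa|\kappa\rangle\langle\kappa|\otimes\sum_u\big(1\{f(u)=\kappa\}-2^{-\ell}\big)C_u .$$
By Cauchy–Schwarz, $\|D\|_1\le2^{(\ell-L)/2}\|\omega^{-1/2}D\|_2$. The values of $f$ are independent, so the average of $\|\omega^{-1/2}D\|_2^2$ is at most
$$\sum_u\|\omega^{-1/2}C_u\|_2^2\le\tfrac14\sum_u\|\psi_u+b_u\|^2\le1 .\qquad∎$$

### C. Strong Converse for Arbitrary One-Way Post-Processing

Put $G=\max_q\{S(P,q)-h(Q*q)+h(Q)\}\ge0$, so that $r(Q,P)=1-h(Q)-h(P)+G$. The next lemma bounds what Alice can gain from arbitrarily correlated noise.

**Lemma 8.** *Assume (3). For every distribution of $X^n$,*
$$H(E^n)\le H(Y^n)+n\big(G-h(Q)\big).$$

*Proof.* With $R_i=E_1\cdots E_{i-1}Y_{i+1}\cdots Y_n$, telescoping gives
$$I(X^n;E^n)-I(X^n;Y^n)=\sum_i\big(I(X_i;E_i|R_i)-I(X_i;Y_i|R_i)\big).$$
It therefore suffices to prove $I(X;E|R)-I(X;Y|R)\le G$ for one bit $X$ with arbitrary quantum side information $R$. Let $A,B$ be the subnormalized states of $R$ for $X=0,1$. Let $p_e$ be the least error probability of guessing $X$ from $R$.

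*Step 1: an integral representation.* For real $o$ define
$$M_o=\begin{pmatrix}A&o\sqrt A\sqrt B\\ o\sqrt B\sqrt A&B\end{pmatrix},$$
and let $c=1-2P$, so that $1-c^2=\theta^2$. The states of $XR$, $ER$ and $R$ have the same nonzero spectra as $M_0$, $M_c$ and $M_1$. Thus
$$\Psi:=I(X;E|R)-\theta^2H(X|R)=\big(H(M_c)-H(M_0)\big)-c^2\big(H(M_1)-H(M_0)\big).$$
For $y>0$ let $K_y=C_yC_y^\dagger$, where $C_y=(y+A)^{-1/2}\sqrt A\sqrt B\,(y+B)^{-1/2}$. Then $0\le K_y<1$. Since $\operatorname{Tr}M_o=\operatorname{Tr}M_0$, for $0\le o\le1$ we have
$$H(M_o)-H(M_0)=\int_0^\infty\log\frac{\det(y+M_o)}{\det(y+M_0)}\,dy=\int_0^\infty\operatorname{Tr}\log(1-o^2K_y)\,dy .$$
Hence $\Psi=\int_0^\infty\operatorname{Tr}g(K_y)\,dy$, where $g(t)=\log(1-c^2t)-c^2\log(1-t)$ satisfies $g(0)=0$ and $g'\ge0$.

By Sylvester's law of inertia, the number of eigenvalues of $K_y$ above $t$ equals the number of negative eigenvalues of $y+M_{1/\sqrt t}$. Integrating over $y$ yields
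$$\Psi=\int_0^1g'(t)\operatorname{Tr}\big(M_{1/\sqrt t}\big)_-\,dt .\tag{5}$$
For scalars $(A,B)=(1-q,q)$, the value of $\Psi$ is $w(q)=S(P,q)-\theta^2h(q)$. In that case, for $o>1$,
$$\operatorname{Tr}(M_o)_-=\tfrac12\sqrt{1+4(o^2-1)q(1-q)}-\tfrac12 .$$
So $w$ is concave by (5). Directly, $w(0)=0$ and $w'(0)=-\theta^2\log\theta^2$.

*Step 2: $\Psi\le w(p_e)$.* If $p_e=0$, both sides vanish. Otherwise let $\Pi$ be the optimal projector for the guess $X=0$. Put
$$J=\begin{pmatrix}1&o\\o&1\end{pmatrix},\qquad d=\operatorname{diag}(1-p_e,p_e),\qquad Z=d^{-1/2}\big(d^{1/2}Jd^{1/2}\big)_-d^{-1/2}.$$
Then $Z\ge0$ and $Z+J\ge0$. The Pauli matrix $\mathsf X$ commutes with $J$, so $Z'=Z\otimes\Pi+\mathsf XZ\mathsf X\otimes\Pi^\perp$ satisfies $Z'\ge0$ and $Z'+J\otimes1\ge0$. Since $M_o=M_0^{1/2}(J\otimes1)M_0^{1/2}$,
$$\operatorname{Tr}(M_o)_-\le\operatorname{Tr}M_0Z'=\operatorname{Tr}dZ .$$
The right side is the scalar value at $q=p_e$. Substituting in (5) proves the claim.

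*Step 3: the remaining terms are classical.* The function $t\mapsto\operatorname{Tr}(A-t(A+B))_+$ is convex, equals $\operatorname{Tr}A-t$ for $t\le0$, and vanishes for $t\ge1$. It therefore equals $\mathbb E(V-t)_+$ for a random variable $V\in[0,1]$. Rescaling and using $O_+=O+(-O)_+$, we get
$$\operatorname{Tr}(\alpha A+\beta B)_+=\mathbb E\big(\alpha V+\beta(1-V)\big)_+\qquad(\alpha,\beta\in\mathbb R).\tag{6}$$
Frenkel's formula [18], in the form of [19, Cor. 2.3], states that
$$D(\rho\|\tau)=\log e\int_1^\infty\Big(\frac{\operatorname{Tr}(\rho-\gamma\tau)_+}{\gamma}+\frac{\operatorname{Tr}(\tau-\gamma\rho)_+}{\gamma^2}\Big)d\gamma$$
for states, and it also holds for probability measures.

Both $I(X;R)$ and $I(Y;R)$ are averages of relative entropies between linear combinations of $A$ and $B$. By (6), they are unchanged if $R$ is replaced by classical side information with posterior $(V,1-V)$. With $\hat q=\min\{V,1-V\}$, this gives
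$$H(X|R)=\mathbb E\,h(\hat q),\qquad H(Y|R)=\mathbb E\,h(Q*\hat q).$$
Also $p_e=\operatorname{Tr}A-\operatorname{Tr}(A-B)_+=\mathbb E\hat q$. Let $u(q)=\theta^2h(q)-h(Q*q)+h(Q)$, and let $\bar u$ be its concave envelope on $[0,\frac12]$. Then
$$I(X;E|R)-I(X;Y|R)=\Psi+\mathbb E\,u(\hat q)\le w(p_e)+\bar u(p_e).$$

*Step 4: a scalar maximization.* The sign of $u''(q)$ is that of $(1-2Q)^2c^2q(1-q)-\theta^2Q(1-Q)$, which increases on $[0,\frac12]$. So $u$ is first concave and then convex. Consequently $\bar u=u$ up to some point, and from there $\bar u$ is affine, with $\bar u(\frac12)=u(\frac12)$.

Let $q$ maximize $w+\bar u$. If $\bar u(q)=u(q)$, the maximum is at most $\max(w+u)=G$. Otherwise $q$ is interior to the affine piece, whose slope must be $-w'(q)$. By concavity of $w$, the maximum then equals
$$w(q)+w'(q)\big(\tfrac12-q\big)+u\big(\tfrac12\big)\le-\tfrac12\theta^2\log\theta^2+\theta^2-1+h(Q).$$
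By (3) this is less than $0.22+0.18-1+0.27<0\le G$. ∎

To convert entropies into ranks we use the blowing-up method [20], whose quantum form is due to Osborne and Winter [21]. It was applied to stabilizer codes in [22]. We include a proof by polynomial approximation, as in [23].

**Lemma 9.** *For every projector $\Pi$ on $n\ge2$ qubits there is a projector $\Pi'$ with $\operatorname{rank}\Pi'\le2^{O(\sqrt n\log^2n)}\operatorname{rank}\Pi$, such that every product state with weight at least $1/(n+1)$ on $\Pi$ has weight at least $1-1/n$ on $\Pi'$.*

*Proof.* Let $d=\lceil2\sqrt n\ln n\rceil$. Let $\Pi'$ project onto the span of the images of the range of $\Pi$ under Pauli strings of weight at most $d$. There are at most $(3n+1)^d$ such strings.

Purify the product state factor by factor, obtaining $\psi=\bigotimes_i\psi_i$. The operator $\sum_i(1-|\psi_i\rangle\langle\psi_i|)$ has spectrum in $\{0,\dots,n\}$ and kernel spanned by $\psi$. A rescaled Chebyshev polynomial of degree $d$ equals $1$ at $0$ and has modulus at most $2e^{-2d/\sqrt n}\le2n^{-4}$ on $[1,n]$.

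Evaluating it on this operator gives an operator $O$ within $2n^{-4}$ of $|\psi\rangle\langle\psi|$, whose terms act on at most $d$ factors each. So $\Pi'^\perp O\Pi\psi=0$, and therefore $\langle\psi|\Pi|\psi\rangle\,\|\Pi'^\perp\psi\|\le2n^{-4}$. The claim follows. ∎

**Proposition 10 (Strong converse).** *Assume (3), and let the parties hold at most $n$ copies of the $(Q,P)$-source. Alice generates $(K_A,M,V)$ from her bits by a random map. The message $M$ is public, and $V\in\{0,1\}^k$ reaches Bob privately. Bob outputs $K_B$ or aborts. There is a constant $C$, depending only on $Q$, such that*
$$\ell\ge n\,r(Q,P)+k+C\sqrt n\log^2n$$
*implies that the security error is at least $\Pr[\mathrm{accept}]-C/\sqrt n$.*

*Proof.* Unused copies do not affect the security error, so assume there are exactly $n$. We may also assume that $n$ is large.

We first claim that for every $D\subseteq\{0,1\}^n$ there is a projector $\Pi$ with
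$$\operatorname{rank}\Pi\le|D|\,2^{n(G-h(Q))+O(\sqrt n\log^2n)}\tag{7}$$
and $\langle\phi_x|\Pi|\phi_x\rangle\ge1-\eta$ on $\mathcal A=\{x:W(D|x)\ge\eta\}$. If $\mathcal A$ is empty, take $\Pi=0$. Otherwise, Lemma 9 applied to the product states $W(\cdot|x)$ shows that every input distribution on $\mathcal A$ has
$$H(Y^n)\le\log|D|+O(\sqrt n\log^2n).$$
Let $\omega$ be the mixture of the states $\phi_x$, $x\in\mathcal A$, with the largest entropy $H_*\le n$. Optimality gives $-\langle\phi_x|\log\omega|\phi_x\rangle\le H_*$ on $\mathcal A$. By Markov's inequality, each such $\phi_x$ has weight at least $1/(n+1)$ on the eigenspaces of $\omega$ with eigenvalue at least $2^{-H_*-1}$. These have total dimension at most $2^{H_*+1}$. Applying Lemma 9 again, and bounding $H_*$ by Lemma 8, proves the claim.

Fix $M=m$. Let $D_\kappa$ be the set of $y$ for which, for some value of $V$, Bob outputs $\kappa$ with probability greater than $\eta$. Every $y$ lies in at most $n2^k$ of these sets. For $j=\lfloor nP-\sqrt n\log n\rfloor$ put
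$$\mathcal A_{\kappa,j}=\{x:W(D_\kappa|x)\ge2\eta\},$$
and leave the sets for other $j$ empty.

If $x\in\mathcal A_{\kappa,j}$ and $W(B|x)\ge1-\eta$, then $W(D_\kappa\cap B|x)\ge\eta$. We have $\sum_\kappa|D_\kappa\cap B|\le n2^k|B|$ and $\log\pi_j=-nh(P)+O(\sqrt n\log n)$. So (7) verifies the hypothesis of Proposition 6 with
$$\log\Gamma=n\,r(Q,P)+k+O(\sqrt n\log^2n).$$
Let $\Omega_{\kappa,m}$ be the resulting projectors, with $\rho$ equal to Eve's state given $M=m$.

Consider the test that fires if Bob accepts and either $K_A\ne K_B$ or the measurement of $\Omega_{K_A,M}$ succeeds. In the ideal state the keys are equal and uniform, and $\rho^{\rm acc}_{ME^n}\le\rho_{ME^n}$. The test then fires with probability at most $2^{-\ell}4n^8\Gamma\le1/n$, provided $C$ is large enough.

In the real state, condition on $(X^n,K_A,M,V)=(x,\kappa,m,v)$. If $x\notin\mathcal A_{\kappa,j}$, Bob outputs $\kappa$ with probability at most $3\eta$. If $x\in\mathcal A_{\kappa,j}$, the measurement fails with probability at most $\Pr[\mathrm{Bin}(n,P)<j]+6\sqrt\eta=O(n^{-1/2})$. So the test fires with probability at least $\Pr[\mathrm{accept}]-O(n^{-1/2})$. The difference between the two firing probabilities is a lower bound on (1). ∎

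### D. Proof of Theorem 1

We prove the converse and the direct part in turn.

*Converse.* Under a $(Q,P)$-attack, condition on the bases and on the set of published rounds. The protocol then has the form required by Proposition 10:

- The unpublished $\mathsf{ZZ}$ rounds are copies of the source.
- Alice can generate both outcomes of each published round and include them in $M$.
- She can generate both outcomes of each remaining $\mathsf{XX}$ round and include Bob's in $V$.
- Rounds with different bases supply only local randomness.

Eve discards her systems outside the source rounds, which cannot increase the security error. If $P=Q$, the $\mathsf{XX}$ rounds may instead be counted as copies of the source.

Take a sequence of $\varepsilon$-robust, $\delta$-secure protocols. It suffices to consider subsequences with $\ell\ge Nr-O(N^{3/4})$. Let $\mu=a(1-b)+b(1-a)$ be the probability that the bases differ.

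First use $P=Q$, $k=0$ and $n=\lceil N(1-\mu)+N^{2/3}\rceil$. The number of matching rounds is at most $n$ with probability $1-o(1)$, and the acceptance probability is at least $1-\varepsilon>\delta$. Averaging Proposition 10 over the bases gives
$$\ell\le N(1-\mu)r+O(N^{2/3}).$$
Hence $\mu=O(N^{-1/4})$. By the symmetry between the bases assume $a\le\frac12$, so that $a\le\mu$ and $b\le2\mu$. Along a further subsequence, $aN^{1/4}\to\alpha$ and $bN^{1/4}\to\beta$ with finite limits.

Next fix $u>0$ such that $d:=u\sqrt{\alpha\beta}/\nu<\zeta$, and let $P=Q+uN^{-1/4}$. Compared with the honest run, this attack changes the data of Alice and Bob only through the error rate of the $\mathsf{XX}$ rounds. The natural log-likelihood ratio is a sum of $N$ independent terms of size $O(N^{-1/4})$. Under the two hypotheses its variance tends to $d^2$ and its mean to $\mp d^2/2$. By the central limit theorem and the Neyman–Pearson lemma, the acceptance probability under the attack is at least
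$$\Phi\big(\Phi^{-1}(1-\varepsilon)-d\big)-o(1).$$
This includes the case $d=0$, where the total variation distance tends to zero. Since $d<\zeta$, the limit exceeds $\delta$.

Apply Proposition 10 with $n=\lceil N(1-a)(1-b)+N^{2/3}\rceil$ and $k=\lceil N^{2/3}\rceil$. These bound the numbers of $\mathsf{ZZ}$ and $\mathsf{XX}$ rounds with probability $1-o(1)$. We obtain
$$\ell\le n\,r(Q,P)+O(N^{2/3})=Nr-\big((\alpha+\beta)r+su\big)N^{3/4}+o(N^{3/4}).$$
If $\alpha\beta=0$, then $u$ can be arbitrarily large, contradicting $\ell\ge Nr-O(N^{3/4})$. Otherwise let $u\uparrow\nu\zeta/\sqrt{\alpha\beta}$. The coefficient of $N^{3/4}$ in the loss is then at least
$$2r\sqrt{\alpha\beta}+\frac{s\nu\zeta}{\sqrt{\alpha\beta}}\ge\sqrt{8rs\nu\zeta}.$$

*Achievability.* Fix $z_1>\Phi^{-1}(1-\varepsilon)$, $z_2>\Phi^{-1}(1-\delta)$ and $\alpha>0$. Set
$$a=b=\alpha N^{-1/4},\qquad n=\lfloor N(1-a)^2-N^{2/3}\rfloor,\qquad k=\lfloor Na^2-N^{1/3}\rfloor .$$
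Let $P=Q+(z_1+z_2)\nu/\sqrt k$, and let $q$ attain the maximum in (2). The protocol is as follows.

1. Select at random $n$ of the $\mathsf{ZZ}$ rounds as key rounds and $k$ of the $\mathsf{XX}$ rounds as test rounds. Abort if there are too few.
2. Publish the test outcomes. Abort if their error rate exceeds $Q+z_1\nu/\sqrt k$.
3. Alice flips each key bit with probability $q$, obtaining $U$. She sends a random hash of $U$ of length $\lceil nh(Q*q)+N^{2/3}\rceil$ and an independent one of length $\lceil\log N\rceil$.
4. Bob decodes $U$ from the first hash and aborts if the second disagrees.
5. Both hash their strings to $\ell=\lfloor n\,r(Q,P)-3N^{2/3}\rfloor$ bits.

In an honest run, steps 1 and 4 abort with probability $o(1)$, by Chebyshev's inequality and random binning. Step 2 aborts with probability $\Phi(-z_1)+o(1)$. So the protocol is $\varepsilon$-robust for large $N$. Under any attack, it accepts unequal keys with probability at most $1/N$.

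For secrecy, fix the bases, the selected rounds and the hash functions of step 3. Apply Proposition 7, with $p=P$ and $t=N^{2/3}$, to the subnormalized state of the key rounds on passing the test. The secrecy error is at most the average of $\beta$ plus $o(1)$.

To evaluate this average, imagine all $N$ pairs measured in the $\mathsf X$ basis. Their error pattern is independent of the key and test sets, and each of these is a uniformly random subset of its size. There are two cases.

- If the overall error rate is at most $P-N^{-1/3}$, the key rounds have more than $nP$ errors with probability $o(1)$.
- Otherwise the test passes with probability at most $\Phi(-z_2)+o(1)$. This follows from monotonicity in the error rate and the central limit theorem for the hypergeometric distribution, since $N^{-1/3}=o(k^{-1/2})$.

So the protocol is $\delta$-secure for large $N$. Its key length is
$$\ell=Nr-\Big(2\alpha r+\frac{s\nu(z_1+z_2)}{\alpha}\Big)N^{3/4}+o(N^{3/4}).$$
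Optimizing over $\alpha$ and letting $z_1+z_2\downarrow\zeta$ completes the proof. ∎

### E. Proof of Theorem 2

We convert the finite protocol into an asymptotic one. Set both keys to a fixed symbol on abort. Consider any attack under which the abort probability is at most $\varepsilon'$. Fano's inequality and the continuity of conditional entropy [24] give
$$H(K_A|E)-H(K_A|K_B)\ge\big(1-\varepsilon'-O(\delta)\big)\ell-O(1).\tag{8}$$
From many independent runs, one-way hashing distills the left side per run [25]. The same hashing protocol works for all attacks that share the lower bound and the joint distribution of $(K_A,K_B)$ [4].

Let $\rho$ range over the Bell-diagonal states with both error rates $Q$. Each is symmetric under exchanging the bases. A run on $\rho^{\otimes N}$ can therefore be simulated using public coins for the bases, local coins when the bases differ, and one sifted pair for each matching round. With $\mu$ as in Sec. IV-D, the definition of $R(Q)$ and (8) give
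$$\big(1-O(1/N)\big)\ell\le N(1-\mu)R(Q)+O(1).$$
This proves the theorem if $\mu\ge N^{-1/4}$.

Otherwise we may assume $a\le\mu$ and $b\le2\mu$, so $ab\le2N^{-1/2}$. Let Eve replace each pair, with probability $\tau=N^{-1/4}$, by a state $|x,x\oplus e\rangle$ that she records. Here $x$ is uniform and $e=1$ with probability $Q$. The only observable change is that the $\mathsf{XX}$ error rate becomes $P=Q+\tau(\frac12-Q)$. The second moment of the likelihood ratio with respect to the honest run is
$$\big(1+ab(P-Q)^2/\nu^2\big)^N\le e^{1/(2\nu^2)}.$$
By Cauchy–Schwarz, the abort probability is $\varepsilon'=O(\sqrt\varepsilon)=O(N^{-1/2})$.

Simulate this run using sifted pairs only for the $\mathsf{ZZ}$ rounds that are not replaced. Generate the replaced $\mathsf{ZZ}$ rounds and all $\mathsf{XX}$ rounds from public coins. The simulation does not depend on $\rho$.

Apart from the $\mathsf{XX}$ outcomes, Eve's view in the simulation is part of her view in the attack. Revealing those outcomes lowers $H(K_A|E)$ by at most $2abN\le4\sqrt N$. On average, at most $N(1-\tau)$ sifted pairs are consumed per run. Hence
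$$\big(1-O(N^{-1/2})\big)\ell\le N(1-\tau)R(Q)+O(\sqrt N),$$
which is the claim. ∎

### F. Proof of Theorem 3

*Achievability.* By [3, Cor. 2] there is an $\varepsilon$-correct syndrome of length
$$m\le nh(Q)+\sqrt{nv(Q)}\,\Phi^{-1}(1-\varepsilon)+O(\log n),$$
and its encoder may be taken deterministic. Let $j$ be the least integer with $\Pr[\mathrm{Bin}(n,Q)>j]\le\delta-n^{-1/2}$. The Berry–Esseen theorem gives
$$nh(j/n)=nh(Q)+\sqrt{nv(Q)}\,\Phi^{-1}(1-\delta)+O(1).$$
Now apply Proposition 7 with $q=0$, $p=j/n$ and $\ell=\lfloor L-\log n\rfloor$.

*Converse.* Here $P=Q$, and Bob's decoder may be taken deterministic. Fix $M=m$, with disjoint decoding regions $D_x$. Let $J=J(x,m)$ be the largest $i\in\{0,\dots,n\}$ such that
$$W\big(\{y\in D_x:|y\oplus x|\ge i\}\,\big|\,x\big)\ge2\eta,$$
and let $J=-\infty$ if there is none. Then
$$W(D_x|x)\le\Pr[\mathrm{Bin}(n,Q)\le J]+2\eta .\tag{9}$$

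Let $w$ be the least integer with $2^{n-\ell}Q^w(1-Q)^{2n-w}\le n^{-10}$, and put
$$\mathcal A_{\kappa,j}=\{x:f(x,m)=\kappa,\ J(x,m)\ge w-j\}.$$
If $x\in\mathcal A_{\kappa,j}$ and $W(B|x)\ge1-\eta$, then $|D_x\cap B|\ge\eta/\pi_{w-j}$. Summed over $\kappa$, there are therefore at most $n\pi_{w-j}|B|$ such strings $x$. Let $\Pi_\kappa$ project onto the span of the corresponding states $\phi_x$. This verifies the hypothesis of Proposition 6 with
$$\Gamma=n2^n\pi_j\pi_{w-j}=n2^nQ^w(1-Q)^{2n-w},$$
which does not depend on $j$.

Take $\rho$ to be Eve's state given $M=m$. The resulting test succeeds on an ideal key with probability at most $4/n$. On the real key, given $(x,m)$, it succeeds with probability at least $\Pr[\mathrm{Bin}(n,Q)\ge w-J]-6/\sqrt n$.

Put $U=(J-nQ)/(\nu\sqrt n)$ and $d=(w-2nQ)/(\nu\sqrt n)$. Averaging over $(X^n,M)$, and using (9) and the Berry–Esseen theorem, we find
$$1-\varepsilon\le\mathbb E\,\Phi(U)+O(n^{-1/2}),\qquad\delta\ge\mathbb E\,\Phi(U-d)-O(n^{-1/2}).$$
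Since $\varepsilon+\delta<1$, this forces $d>0$ for large $n$. The map $p\mapsto\Phi(\Phi^{-1}(p)-d)$ is then increasing and convex, so Jensen's inequality gives $d\ge\zeta-O(n^{-1/2})$. By the minimality of $w$,
$$\ell\le n+\log\big(Q^w(1-Q)^{2n-w}\big)+O(\log n)=n\big(1-2h(Q)\big)-d\sqrt{nv(Q)}+O(\log n).\qquad∎$$

## V. Numerical Results

Table I compares the leading corrections for $\varepsilon=10^{-2}$ and $\delta=10^{-10}$. An expansion for small $q$ puts $G$ at about $10^{-8}$ for $Q=4\%$, and lower for smaller $Q$. The table therefore uses $r\approx1-2h(Q)$ and $s\approx\log\frac{1-Q}Q$.

| $Q$ | $r$ | IR alone [3] | IR and PA (Theorem 3) | Complete protocol (Theorem 1) |
|---|---|---|---|---|
| 1% | 0.838 | $1.53\sqrt n$ | $5.73\sqrt n$ | $6.20\,N^{3/4}$ |
| 2.5% | 0.663 | $1.92\sqrt n$ | $7.17\sqrt n$ | $6.16\,N^{3/4}$ |
| 4% | 0.515 | $2.09\sqrt n$ | $7.81\sqrt n$ | $5.67\,N^{3/4}$ |

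*Table I. Leading finite key losses, in bits.*

For $Q=2.5\%$ and $10^8$ signals, the IR term is about $2\cdot10^4$ bits. The term in Theorem 1 is about $6\cdot10^6$ bits, or 9% of the asymptotic key. These figures evaluate the leading terms only and are not certified bounds at that block length.

## VI. Conclusion

For qubit BB84 with independent basis choices, one-way post-processing and error rates up to 4.4%, we determined the leading finite key loss against general attacks. It has order $N^{3/4}$ and comes from the conflict between sifting and parameter estimation. Two-way processing cannot lower this order when the abort and security parameters are at most $1/N$. For reconciling protocols under the known attack, in the same range of error rates as Theorem 1, joint design of IR and PA gains at most $O(\log n)$ bits.

Several questions remain open. The value 4.4% comes from Lemma 4, and we do not expect it to be optimal. We have not determined the two-way constant, or the $\sqrt n$ term for a known attack when Bob need not recover the raw key. Finally, Theorems 1 and 2 use the independence of the basis choices. They do not cover protocols that coordinate the bases with a shared secret, such as [26].

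## References

[1] C. H. Bennett and G. Brassard, Proc. IEEE Int. Conf. on Computers, Systems and Signal Processing, p. 175 (1984).

[2] H.-K. Lo, H. F. Chau and M. Ardehali, J. Cryptology 18, 133 (2005).

[3] M. Tomamichel, J. Martinez-Mateo, C. Pacher and D. Elkouss, "Fundamental finite key limits for one-way information reconciliation in quantum key distribution," arXiv:1401.5194.

[4] R. Renner, "Security of quantum key distribution," arXiv:quant-ph/0512258.

[5] M. Tomamichel, C. C. W. Lim, N. Gisin and R. Renner, Nat. Commun. 3, 634 (2012).

[6] M. Hayashi, "Optimum ratio between two bases in the Bennett–Brassard 1984 protocol with second-order analysis," Phys. Rev. A 105, 042603 (2022).

[7] M. M. Wilde, M. Tomamichel and M. Berta, IEEE Trans. Inf. Theory 63, 1792 (2017).

[8] M. Hayashi, H. Tyagi and S. Watanabe, "Secret key agreement: general capacity and second-order asymptotics," arXiv:1411.0735.

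[9] B. Kraus, N. Gisin and R. Renner, Phys. Rev. Lett. 95, 080501 (2005).

[10] G. Smith, J. M. Renes and J. A. Smolin, "Structured codes improve the Bennett–Brassard-84 quantum key rate," arXiv:quant-ph/0607018.

[11] "Quantum capacity of all low-noise channels: exact solution and high orders," arXiv:2612.20522.

[12] "Single-letter quantum capacity of low-noise channels," arXiv:2612.22841.

[13] "The capacity of CSS and stabilizer codes over Pauli channels," arXiv:2612.20408.

[14] Y.-C. Shen, L. Gao and H.-C. Cheng, "Optimal second-order rates for quantum soft covering and privacy amplification," arXiv:2202.11590.

[15] M. S. Tan, B. Regula and M. Tomamichel, "Making the most of leftovers: improved privacy amplification for quantum key distribution," arXiv:2609.38306.

[16] J. M. Renes and G. Smith, "Noisy preprocessing and the distillation of private states," arXiv:quant-ph/0603262.

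[17] L. Gross, Amer. J. Math. 97, 1061 (1975).

[18] P. E. Frenkel, Quantum 7, 1102 (2023).

[19] C. Hirche and M. Tomamichel, "Quantum Rényi and $f$-divergences from integral representations," arXiv:2306.12343.

[20] R. Ahlswede, P. Gács and J. Körner, Z. Wahrscheinlichkeitstheorie verw. Gebiete 34, 157 (1976).

[21] T. J. Osborne and A. Winter, "A quantum generalisation of Talagrand's inequality," online research note (2009).

[22] M. Tomamichel, "A strong converse for stabilizer codes over Pauli channels via the blowing-up lemma," arXiv:2607.23450.

[23] A. Anshu and T. Metger, Quantum 7, 999 (2023).

[24] A. Winter, Commun. Math. Phys. 347, 291 (2016).

[25] I. Devetak and A. Winter, Proc. R. Soc. A 461, 207 (2005).

[26] W. Y. Hwang, I. G. Koh and Y. D. Han, Phys. Lett. A 244, 489 (1998).
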